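\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\loss}{\mathcal{L}_{\gamma}}

\title{A Short Proof of the Posterior Collapse Theorem for iVAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identifiable variational autoencoder (iVAE) learns latent components with the help of a prior that depends on covariates. A theorem of Kim, Liu and Wei says that, under two conditions on the reconstruction error, every iVAE has a higher loss than some model with a collapsed posterior once the noise variance is large. Their argument constructs a piecewise quadratic surrogate for the reconstruction error and minimizes the resulting loss. We prove the theorem in a few lines, with no auxiliary lemma. If the posterior differs from the prior, collapsing it saves a fixed amount of Kullback-Leibler divergence at a cost that vanishes as the noise grows. If the two agree, shrinking their common variance lowers the loss. An example shows that the construction in the original proof can fail in this second case. We also give an explicit noise threshold that is uniform over decoders and posteriors, and we treat observations that change with the noise level.
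\end{abstract}

\section{Introduction}

Representation learning seeks a small number of latent variables that explain high-dimensional observations. The variational autoencoder (VAE, \citealt{kingma2014}) learns them by maximizing an evidence lower bound (ELBO). The identifiable VAE (iVAE, \citealt{khemakhem2020}) does the same with a \emph{label prior}, which depends on observed covariates. Its posterior may collapse to the label prior, and the representation then says nothing about an observation beyond its covariates.

\citet[Theorem 1]{kim2023} showed that the ELBO favors such solutions when the observation noise is large. This theorem is the theoretical motivation for their covariate-informed iVAE. Its proof, adapted from \citet{dai2020}, inserts a scale parameter $w$ into the decoder and bounds the reconstruction error by a piecewise quadratic surrogate. It then minimizes the surrogate loss over all posterior means and variances, and expands the derivative of the minimum with respect to $w^2$ at large noise.

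None of these steps is needed. The theorem asks for one better collapsed model, and such a model can be written down directly. Its loss is compared with the original loss using one identity and the sign of one derivative.

The contributions of this paper are as follows:
\begin{itemize}
\item We give a short proof of the posterior collapse theorem, including the strict inequality for models that are already collapsed (Theorem~\ref{thm:main}).
\item We show that the conclusion persists when the networks, or the observations, are allowed to change with the noise level (Theorem~\ref{thm:uniform} and Proposition~\ref{prop:moving}).
\item We show that an already collapsed model cannot always be improved with its label prior held fixed, as it is in the original proof (Proposition~\ref{prop:example}).
\end{itemize}

Proofs are collected in Appendix~\ref{app}. The proof of Theorem~\ref{thm:main}, in Appendix~\ref{app:main}, uses none of the other results.

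\section{Related Prior Work}

\subsection{Generative Autoencoders}
The negative ELBO is the sum of a reconstruction term and a Kullback-Leibler (KL) term \citep{kingma2014}. \citet{alemi2018} interpreted these as distortion and rate, and described how a large weight on the rate selects models of low rate. We use this point of view. For a Gaussian decoder, the noise variance plays the role of the weight.

\subsection{Posterior Collapse}
The closest works are \citet{dai2020}, whose Proposition 2 treats VAEs with a standard normal prior, and \citet{kim2023}, who extended it to label priors. Conditions $(C1)$ and $(C2)$ below are due to \citet{dai2020}. Both papers remark informally that the KL term dominates at large noise, and the first half of our proof makes that remark exact. We know of no earlier proof of the iVAE theorem other than the original one.

Sharper information is available in other settings. \citet{lucas2019} and \citet{wang2022} analyzed linear VAEs, and \citet{dang2024} analyzed their conditional and hierarchical versions. For a fixed prior, thresholds for the local stability of collapse were derived by \citet{li2025} for nonlinear Gaussian VAEs, and by \citet{doutsas2026} for affine decoders with general latent families and likelihoods. These results do not cover an arbitrary nonlinear decoder with a label prior, and we do not use them.

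\section{Proposed Proof}

\subsection{Preliminaries}

\subsubsection{Basic Notations and Assumptions}
Observations, covariates and latent variables are written $x\in\mathbb{R}^{d_X}$, $u\in\mathbb{R}^{d_U}$ and $z\in\mathbb{R}^{d_Z}$. Norms are Euclidean. For $\mu\in\mathbb{R}^{d_Z}$ and $\sigma\in(0,\infty)^{d_Z}$, we write $N(\mu,\sigma^2)$ for the Gaussian law with independent coordinates of means $\mu_j$ and standard deviations $\sigma_j$.

The dataset $D=\{(x_i,u_i)\}_{i=1}^n$ is drawn from a model
\begin{equation}\label{eq:data}
Z|U\sim p_0(z|u),\qquad X=f_0(Z)+\epsilon,\qquad \epsilon\sim N(0,\gamma I).
\end{equation}
As in the proof of \citet{kim2023}, $D$ is held fixed while $\gamma$ varies in the loss, and it may be any dataset. The one exception is Proposition~\ref{prop:moving}, where the observations vary with $\gamma$ too.

\subsubsection{Identifiable Variational Autoencoders}
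An iVAE $M$ consists of a decoder $f$ with likelihood $N(f(z),\gamma I)$, a label prior $p(z|u)$, and a posterior $q(z|x,u)$. We work in the Gaussian setting of \citet{kim2023}, and write
\[
p_i=p(\cdot|u_i)=N(m_i,s_i^2),\qquad q_i=q(\cdot|x_i,u_i)=N(\mu_i,\sigma_i^2).
\]
Define the reconstruction errors, their average, and the average KL term by
\[
r_i(\mu,\sigma)=\E_{Z\sim N(\mu,\sigma^2)}\|x_i-f(Z)\|^2,\qquad
R=\frac1n\sum_{i=1}^n r_i(\mu_i,\sigma_i),\qquad
K=\frac1n\sum_{i=1}^n\KL(q_i\|p_i).
\]
The loss, which is the negative ELBO averaged over $D$, is
\begin{equation}\label{eq:loss}
\loss(M)=\frac{d_X}{2}\log(2\pi\gamma)+\frac{R}{2\gamma}+K.
\end{equation}

\begin{definition}[Posterior collapse, \citealt{kim2023}]
A model is a \emph{collapse case} if $q_i=p_i$ for every $i$, or equivalently if $K=0$.
\end{definition}

As in that paper, the posterior network is taken to be able to reproduce the label prior, and a collapse case may have a constant decoder. The two conditions on $M$ are the following.
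\begin{itemize}
\item[$(C1)$] Each $r_i$ is finite and differentiable, and its gradient is $L$-Lipschitz.\footnote{\citet{kim2023} state this separately for the gradients in $\mu$ and in $\sigma$, which changes $L$ by a factor of at most $\sqrt2$.}
\item[$(C2)$] There is $c>0$ such that $\partial_{\sigma_j}r_i(\mu_i,\sigma_i)\ge c$ for all $i$ and $j$.
\end{itemize}
We require $(C2)$ only at the posterior of $M$, which is where the original proof uses it. Requiring it at every $(\mu,\sigma)$ would be a stronger hypothesis, and in fact incompatible with $(C1)$; see Appendix~\ref{app:further}.

\subsection{Motivation}
By \eqref{eq:loss}, a collapse case $M'$ with average reconstruction error $R'$ satisfies
\begin{equation}\label{eq:compare}
\loss(M')-\loss(M)=\frac{R'-R}{2\gamma}-K.
\end{equation}
When $K>0$ and $\gamma$ is large, the value of $R'$ does not matter, so there is nothing to optimize. When $K=0$ we need $R'<R$, and $(C2)$ tells us in which direction to move.

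One family of collapse cases serves both purposes. For $0<t\le1$, let $M_t$ be the model that keeps the decoder $f$, multiplies the standard deviations of the label prior by $t$, and sets the posterior equal to this prior. Its average reconstruction error is
\begin{equation}\label{eq:Rt}
R_t=\frac1n\sum_{i=1}^n r_i(m_i,ts_i).
\end{equation}
The rescaling needs no extra capacity in the label prior network, since it only adds $2\log t$ to the bias of the log-variance output.

\subsection{Posterior Collapse of iVAEs}
The first sentence of the next statement is Theorem 1 of \citet{kim2023}. Parts (a) and (b) identify the collapse case and the threshold.

\begin{theorem}\label{thm:main}
For every iVAE $M$ satisfying $(C1)$ and $(C2)$, some collapse case has strictly lower loss than $M$ for all sufficiently large $\gamma$. More precisely:
\begin{itemize}
\item[(a)] If $K>0$, every collapse case with $R'<\infty$ has lower loss when $\gamma>(R'-R)/(2K)$.
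\item[(b)] If $K=0$, there is $t\in(0,1)$ such that $M_t$ has lower loss for every $\gamma>0$.
\end{itemize}
\end{theorem}

Part (a) applies to the collapse case chosen by \citet{kim2023}, which has the constant decoder $f(0)$. It also applies to $M_1$, so in neither part does the decoder have to be changed.

In Theorem~\ref{thm:main}, as in the original proof, the threshold depends on the model. The one in (a) can be large when $K$ is small, so one may ask whether retraining the networks at each $\gamma$ could avoid the conclusion. The next result gives a threshold that does not involve $K$. Put
\[
S=\max_{i,j}s_{ij},\qquad \bar s=\frac1n\sum_{i,j}s_{ij},\qquad \tau=\frac{c}{c+2LS}.
\]

\begin{theorem}\label{thm:uniform}
Fix any collapse case $M^{\circ}$ with average reconstruction error $V<\infty$. If $M$ satisfies $(C1)$ and $(C2)$ and
\begin{equation}\label{eq:threshold}
\gamma>LS^2\Big(1+\frac{V}{\tau c\bar s}\Big),
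\end{equation}
then $M^{\circ}$ or $M_{1-\tau}$ has strictly lower loss than $M$.
\end{theorem}

For instance, $M^\circ$ may have the constant decoder $\bar x=n^{-1}\sum_i x_i$, as in \citet{dai2020}, and then $V=n^{-1}\sum_i\|x_i-\bar x\|^2$. Thus, for a given dataset and label prior, one threshold serves all decoders and posteriors that share the constants $L$ and $c$.

Finally, $\gamma$ also appears in \eqref{eq:data}. If the observations are regenerated as $\gamma$ grows, then the outputs of the posterior network change with them. The conclusion holds under this reading as well, even without $(C1)$ and $(C2)$.

\begin{proposition}\label{prop:moving}
Fix $(u_i,z_i)_{i=1}^n$ and let $x_i=f_0(z_i)+\sqrt\gamma\,\xi_i$, with $\xi_i\sim N(0,I)$ independent. Almost surely, for every decoder and label prior there is $\gamma_0$ with the following property. For all $\gamma>\gamma_0$ and every posterior, the resulting iVAE has strictly higher loss than a collapse case with the constant decoder $\bar x$.
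\end{proposition}

\section{An Example}
Part (b) of Theorem~\ref{thm:main} changes the label prior, whereas the original proof keeps it fixed. The change cannot be avoided.

\begin{proposition}\label{prop:example}
Let $d_Z=1$ and $d_X=2$, and let $D$ consist of the two points with $u=\pm1$ and $x=(u,0)$. The iVAE with $f(z)=(\tanh z,0)$ and $q(\cdot|x,u)=p(\cdot|u)=N(u,1)$ satisfies $(C1)$ and $(C2)$. For every $\gamma>0$, no collapse case with the same label prior has lower loss.
\end{proposition}

In particular, the constant decoder of \citet{kim2023} does not improve on this model. Their expansion of the derivative in $w^2$ keeps only the variance terms at order $1/\gamma$, but nonzero prior means contribute at the same order. Their theorem is nevertheless true as stated, by Theorem~\ref{thm:main}(b).

The difficulty is specific to label priors. If all the $p_i$ coincide and $K=0$, then $R=n^{-1}\sum_i\|x_i-\bar x\|^2+\E_{p_1}\|f(Z)-\bar x\|^2$. The last term is positive under $(C2)$, so the constant decoder $\bar x$ is better. Together with Theorem~\ref{thm:main}(a), this recovers the comparison of \citet{dai2020} between a given VAE and the trivial solution.

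\section{Discussion}
The posterior collapse theorem follows from the identity \eqref{eq:compare}. Condition $(C1)$ is used only to make the reconstruction error finite and differentiable, and $(C2)$ only to obtain a strict inequality for a model that is already collapsed. The constants $L$ and $c$ matter when a uniform threshold is wanted. Like the original theorem, our results compare loss values. They do not say that a collapse case is a local minimum, or that training converges to one. We have not tried to optimize \eqref{eq:threshold}, and finding the sharp threshold for label priors is a natural next question.

\appendix
\section{Details on Theoretical Results}\label{app}

\subsection{Further Theoretical Results}\label{app:further}
The facts in this subsection are needed only for Theorem~\ref{thm:uniform}. Under $(C1)$, integrating the gradient along a segment gives the standard inequality \citep[Lemma 1.2.3]{nesterov2004}
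\begin{equation}\label{eq:descent}
r_i(a+h)\le r_i(a)+\nabla r_i(a)\cdot h+\tfrac L2\|h\|^2
\end{equation}
whenever $a$ and $a+h$ lie in $\mathbb{R}^{d_Z}\times(0,\infty)^{d_Z}$. This inequality also underlies the surrogate of \citet{dai2020}.

\begin{lemma}\label{lem:gradient}
Under $(C1)$, at every $a=(\mu,\sigma)$ we have $|\partial_{\sigma_j}r_i(a)|\le L\sigma_j$ and $\|\nabla r_i(a)\|^2\le2Lr_i(a)$.
\end{lemma}

\begin{proof}
The Gaussian density satisfies the heat equation, so $\partial_{\sigma_j}r_i=\sigma_j\partial^2_{\mu_j}r_i$. Differentiation under the integral is valid because, near $a$, the first two parameter derivatives of the density are bounded by a multiple of the density of $N(\mu,(2\sigma)^2)$, and $r_i(\mu,2\sigma)<\infty$. Since $|\partial^2_{\mu_j}r_i|\le L$, the first bound follows.

By that bound, $a-\eta\nabla r_i(a)$ has positive $\sigma$-coordinates for $0<\eta<1/L$. Hence \eqref{eq:descent} gives $0\le r_i(a)-(\eta-L\eta^2/2)\|\nabla r_i(a)\|^2$. Let $\eta\to1/L$.
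\end{proof}

The first bound shows that $\partial_{\sigma_j}r_i\ge c$ fails whenever $\sigma_j<c/L$. This is why $(C2)$ cannot be imposed everywhere.

\subsection{Proofs of Propositions}

\subsubsection{Proof of Proposition~\ref{prop:moving}}
Omit the common term $\frac{d_X}{2}\log(2\pi\gamma)$ from all losses. The ELBO is at most the log-likelihood, so the loss with any posterior is at least
\[
-\frac1n\sum_{i=1}^n\log\E_{Z\sim p_i}\exp\Big(-\frac12\Big\|\xi_i+\frac{f_0(z_i)-f(Z)}{\sqrt\gamma}\Big\|^2\Big).
\]
This does not depend on the posterior, and by bounded convergence it tends to $\frac1{2n}\sum_i\|\xi_i\|^2$ as $\gamma\to\infty$. With $\bar\xi=n^{-1}\sum_i\xi_i$, the loss of the collapse case is
\[
\frac1{2n\gamma}\sum_{i=1}^n\|x_i-\bar x\|^2\ \longrightarrow\ \frac1{2n}\sum_{i=1}^n\|\xi_i\|^2-\frac12\|\bar\xi\|^2.
\]
The second limit is strictly smaller whenever $\bar\xi\ne0$, which holds almost surely. \qed

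\subsubsection{Proof of Proposition~\ref{prop:example}}
The functions $(\pm1-\tanh z)^2$ have bounded first and second derivatives. Writing $Z=\mu+\sigma\xi$ with $\xi\sim N(0,1)$ shows that both reconstruction errors have bounded Hessians, which gives $(C1)$.

Let $\varphi$ be the standard normal density, so that $(1-\tanh z)\varphi(z-1)=e^{-1/2}\varphi(z)/\cosh z$. At the data point with $u=1$,
\[
\partial_\sigma r(1,1)=-2\int(z-1)\,\frac{1-\tanh z}{\cosh^2z}\,\varphi(z-1)\,dz
=2e^{-1/2}\int\frac{\varphi(z)}{\cosh^3z}\,dz>0,
\]
because the odd part of the integrand contributes zero. The point with $u=-1$ is symmetric, so $(C2)$ holds.

Now let $U$ be uniform on $\{-1,1\}$ and $Z|U\sim N(U,1)$. A collapse case with this label prior and decoder $g$ has $R'=\E\|(U,0)-g(Z)\|^2$. This is minimized by the conditional mean $(\E[U|Z],0)=(\tanh Z,0)=f(Z)$. Thus $R'\ge R$, and since $K=0$, the difference \eqref{eq:compare} is nonnegative. \qed

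\subsection{Proofs of Theorems}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
(a) Suppose $K>0$. The difference \eqref{eq:compare} is negative when $\gamma>(R'-R)/(2K)$. A collapse case with $R'<\infty$ exists, namely $M_1$.

(b) Suppose $K=0$. Then $(\mu_i,\sigma_i)=(m_i,s_i)$ for all $i$, so $R_1=R$. By \eqref{eq:Rt} and $(C2)$,
\[
\frac{dR_t}{dt}\Big|_{t=1}=\frac1n\sum_{i,j}s_{ij}\,\partial_{\sigma_j}r_i(\mu_i,\sigma_i)>0.
\]
Hence $R_t<R$ for some $t\in(0,1)$, and \eqref{eq:compare} with $M'=M_t$ is negative for every $\gamma>0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:uniform}}
If $R>V$, then $M^\circ$ has lower loss by \eqref{eq:compare}. Assume $R\le V$, and put $a_i=(\mu_i,\sigma_i)$, $v_i=(m_i,s_i)-a_i$ and $g_i=\nabla r_i(a_i)$. The inequality $\log y\le y-1$ gives
\[
\KL(q_i\|p_i)=\sum_j\Big(\frac{(\mu_{ij}-m_{ij})^2+\sigma_{ij}^2-s_{ij}^2}{2s_{ij}^2}-\log\frac{\sigma_{ij}}{s_{ij}}\Big)\ge\frac{\|v_i\|^2}{2S^2}.
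\]
Apply \eqref{eq:descent} at $a_i$ with $h=v_i-\tau(0,s_i)$. Using $(C2)$, the bound $\|h\|^2\le2\|v_i\|^2+2\tau^2S\sum_js_{ij}$, and $LS\tau\le c/2$, we obtain
\[
r_i(m_i,(1-\tau)s_i)-r_i(a_i)\le g_i\cdot v_i+L\|v_i\|^2-\frac{\tau c}{2}\sum_js_{ij}.
\]
Let $\beta=\gamma/S^2-L$, so that $\beta>LV/(\tau c\bar s)\ge0$ by \eqref{eq:threshold}. Completing the square and using Lemma~\ref{lem:gradient} gives $g_i\cdot v_i-\beta\|v_i\|^2\le\|g_i\|^2/(4\beta)\le Lr_i(a_i)/(2\beta)$. Substituting these bounds into \eqref{eq:compare},
\[
2\gamma\big(\loss(M_{1-\tau})-\loss(M)\big)
\le\frac1n\sum_{i=1}^n\big(g_i\cdot v_i-\beta\|v_i\|^2\big)-\frac{\tau c\bar s}{2}
\le\frac{LV}{2\beta}-\frac{\tau c\bar s}{2}<0.
\]
Thus $M_{1-\tau}$ has lower loss than $M$. \qed

\end{document}
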